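# Sharp Recovery of Smooth Distributions via Inexact Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cumulative distribution function (cdf) $F$ on $[0,1]$ with $|F^{(r)}|\le L$, for an integer $r\ge2$, is to be recovered from its first $n$ moments, each known to within $\varepsilon$. We find the least possible worst-case uniform error, with its exact constant, as $\min\{n,\ln(1/\varepsilon)\}\to\infty$. No relation between $n$ and $\varepsilon$ is imposed. For $r=2$ this error is asymptotic to $\pi^2L/(32n^2)$ if $\varepsilon\le(3+2\sqrt2)^{-n}$, and to $\pi^4L/(216\ln^2(1/\varepsilon))$ if $n/\ln(1/\varepsilon)\to\infty$. One explicit formula covers both cases and everything between them. It is attained by an affine function of the data that does not depend on $L$. Exact constants are also obtained at each interior point, for derivatives of order below $r$, and for independent Gaussian errors.

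**Contents:** 1. Introduction. 2. Notation, Assumptions and Construction. 3. Asymptotic Properties of $\hat F_\nu$. 4. Applications and Examples.

## 1. Introduction

In the Hausdorff moment problem one seeks a cdf $F$ on $[0,1]$ with prescribed moments $\mu_{j,F}=\int t^j\,dF(t)$. The full sequence determines $F$. In practice only $n$ moments are available, each with some accuracy $\varepsilon$, and two questions arise:

(i) How well do such data determine a smooth $F$?

(ii) Which reconstruction achieves this accuracy?

Mnatsakanov and Ruymgaart [9] proposed the approximant
$$F_\alpha(x)=\sum_{k=0}^{[\alpha x]}\sum_{j=k}^\infty\frac{(-\alpha)^{j-k}}{(j-k)!}\frac{\alpha^k}{k!}\,\mu_{j,F}.$$
Using an argument of Adell and de la Cal [1], Mnatsakanov and Hakobyan [8, Theorem 3.2] proved that its uniform error is $O(1/\alpha)$ when the density $f$ has a bounded derivative. This formula needs all the moments exactly. A related construction of Mnatsakanov [7] has error $O(1/n)$ from $n$ exact moments. See Wang and Haenggi [17] for a comparison of methods, and Zimmerman [18] for bounds that assume no smoothness.

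With exact moments, the order $n^{-r}$ under $|F^{(r)}|\le L$ follows from classical approximation theory. By duality, the constant at an interior point is then closely related to the best $L_1$-approximation of truncated powers, studied by Nikol'skii [11] and by Motornyi and Motornaya [10]. We do not regard that special case as essentially new.

With inexact moments, the standard tool is the truncated Legendre series. Talenti [14] bounded its $L_2$-error, in which the noise is amplified by about $(3+2\sqrt2)^n$. Gerth *et al.* [4] give related stability estimates. Pham Ngoc [12] proved that a logarithmic $L_2$-rate is minimax under Gaussian noise. These results concern orders of magnitude. To our knowledge, the optimal constant has not been found in any regime where the noise affects the error.

We answer (i) and (ii) asymptotically in all regimes. For integer $r\ge2$, the least worst-case uniform error under $|F^{(r)}|\le L$ is
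$$(1+o(1))\,K_rL\max_{0\le x\le1}\Big(\frac{\rho_k(x)}{N}\Big)^r,\qquad N\to\infty. \tag{1.1}$$
Here $K_r$ is Favard's constant, and $k$, $N$, $\rho_k$ are defined from $(n,\varepsilon)$ in (2.2) and (2.3). Under the hypothesis of [8], this gives the error $\pi^2L/(32n^2)$ from $n$ moments and the exact exponential precision needed to keep it. It also shows that using many more than $\ln(1/\varepsilon)/\ln(3+2\sqrt2)$ moments, the usual truncation point, reduces the error by a further factor of about $2.125$.

The main step is the explicit solution of an extremal problem for polynomials with restricted degree and restricted coefficients (Lemma 2.1). Reading the normal derivative of a potential as a local frequency is familiar from Bernstein inequalities (Totik [15]). We also use Walsh's interpolation method [16], boundary kernels in the manner of Gasser and Müller [3], and the duality arguments of optimal recovery (Micchelli and Rivlin [6]).

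Section 2 contains the notation and the construction. In Section 3 we prove the upper bound (Theorem 3.1) and its optimality (Theorem 3.2). Section 4 treats Gaussian errors, quantiles and binomial mixtures.

## 2. Notation, Assumptions and Construction

Write $\|\cdot\|$ for the essential supremum norm on $[0,1]$. Let $\mathbb F_r$ consist of the cdfs with $F(0)=0$, $F(1)=1$ and $F^{(r-1)}$ Lipschitz on $[0,1]$, and put $\mathbb F_r(L)=\{F\in\mathbb F_r:\|F^{(r)}\|\le L\}$. We recover $F^{(\nu)}$ for an integer $0\le\nu<r$, and set $q=r-\nu$. The data $y=(y_j)$ satisfy
$$|y_j-\mu_{j,F}|\le\varepsilon,\qquad 1\le j\le n, \tag{2.1}$$
where $1\le n\le\infty$, $0\le\varepsilon<1$ and $(n,\varepsilon)\ne(\infty,0)$.

The function
$$J(k)=\int_0^{\pi/2}\Big(\frac{2}{1+\sqrt{1-k^2\sin^2\vartheta}}\Big)^{1/2}d\vartheta,\qquad 0\le k\le1,$$
increases continuously from $J(0)=\pi/2$ to $J(1)=\ln(3+2\sqrt2)$. Define $B$, $k\in[0,1]$ and $N$ by
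$$B=\min\{\ln(1/\varepsilon),\,nJ(1)\},\qquad kJ(k)=B/n,\qquad N=B/J(k). \tag{2.2}$$
Then $N$ has the order of $\min\{n,\ln(1/\varepsilon)\}$, and $N=nk$ if $n<\infty$. Put
$$\rho_k(x)=\Big[\tfrac12x(1-x)\Big(1-x+\sqrt{(1-x)^2+4k^2x}\Big)\Big]^{1/2}. \tag{2.3}$$
This increases with $k$ from $\rho_0(x)=\sqrt x\,(1-x)$ to $\rho_1(x)=\sqrt{x(1-x)}$.

Favard's constants are
$$K_q=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(q+1)}}{(2j+1)^{q+1}},\qquad K_1=\frac\pi2,\quad K_2=\frac{\pi^2}8.$$
We use the **Bohr–Favard inequality** (Hörmander [5]): if $g$ is real and bounded on $\mathbb R$, its Fourier transform vanishes on $(-1,1)$, and $g^{(q-1)}$ is $1$-Lipschitz, then $|g|\le K_q$. Standard facts on subharmonic functions can be found in Ransford [13].

For $0<k\le1$ let $\Delta_k=\{z:|z|=1,\ |z-1|\ge2k\}$ and $E_k=[0,1]\cup\Delta_k$.

**Lemma 2.1.** *For $0<k\le1$ there is a continuous subharmonic function $U_k$ on $\mathbb C$ such that:*

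(a) *$U_k$ is harmonic off $E_k$ (off $[0,1]$ if $k=1$), and $U_k(z)-k^{-1}\ln|z|$ is bounded near $\infty$;*

(b) *$U_k=0$ on $[0,1]$, $U_k>0$ elsewhere, $U_k=J(k)$ on $\Delta_k$, and $U_k\le J(k)$ for $|z|\le1$;*

(c) *$U_k(z)/|\mathrm{Im}\,z|\to1/\rho_k(x)$ as nonreal $z$ tends to $x\in[0,1]$, where $1/0=\infty$.*

*Proof.* Let $\mathbb H$ be the upper half-plane, and put
$$a=\sqrt{1-k^2},\qquad \zeta=\frac{1+z}{1-z},\qquad u(z)=\sqrt{a^2+k^2\zeta^2}.$$
With the root taken in $\mathbb H$, $u$ maps $\mathbb H\setminus\Delta_k$ conformally onto $\mathbb H$. It sends $(0,1)$, $(-1,0)$, $(-\infty,-1)$ and $(1,\infty)$ to $(1,\infty)$, $(a,1)$, $(-1,-a)$ and $(-\infty,-1)$, respectively. The two sides of a point of the arc go to opposite points $\pm v\in[-a,a]$. The rest of the upper unit semicircle goes to the positive imaginary axis. Define
$$\Psi(u)=-\sqrt2\int_1^u\frac{v\,dv}{(1+v)\sqrt{1-v}\,\sqrt{v^2-a^2}},$$
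with both roots analytic in $\mathbb H$ and positive on $(a,1)$. Set $U_k(z)=U_k(\bar z)=\mathrm{Re}\,\Psi(u(z))$.

The function $\Psi$ is continuous on $\overline{\mathbb H}\cup\{\infty\}$ except at $-1$. Since $\Psi'$ is purely imaginary on $(1,\infty)$ and on $(-a,a)$, we have $U_k=0$ on $[0,1]$ and $U_k=\Psi(a)$ on both sides of $\Delta_k$. The substitution $v^2=1-k^2\sin^2\vartheta$ gives $\Psi(a)=J(k)$. In particular $U_k$ is continuous.

On the other three real intervals $\Psi'$ is real, so $U_k$ is harmonic off $E_k$ by reflection. If $k=1$, then $\Psi'$ is regular at $0$, and $U_1$ is harmonic at $-1$ too. The residue of $\Psi'$ at $-1$ is $-1/k$, and $1+u(z)\sim-2k^2/z$ at infinity. This proves (a). The minimum principle now gives $U_k>0$ off $[0,1]$, so the submean inequality holds at points of $[0,1]$.

For $-a<v<a$, the inner normal derivative of $\mathrm{Re}\,\Psi$ is
$$-\frac{\sqrt2\,v}{\sqrt{1+v}\,\sqrt{(1-v^2)(a^2-v^2)}}.$$
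Its values at $v$ and $-v$ have a positive sum for $v\neq0$, and $|u'(z)|$ is the same on both sides of the arc. Hence $U_k$ is subharmonic across $\Delta_k$, except possibly at its endpoints and at $-1$. These points are removable because $U_k$ is continuous.

For $s>0$, the derivative $\frac{d}{ds}\mathrm{Re}\,\Psi(is)$ is a negative multiple of $\sin(\frac12\arctan s)$. Therefore $U_k\le J(k)$ on the unit circle, and so on the disc. This proves (b).

For $0<x<1$, the function $\Psi\circ u$ continues analytically across $x$ from above. The identities $uu'=k^2\zeta\zeta'$ and $u^2-1=4k^2x/(1-x)^2$ give
$$i(\Psi\circ u)'(x)=\Big(\frac2{1+u(x)}\Big)^{1/2}\frac1{\sqrt x\,(1-x)}=\frac1{\rho_k(x)},$$
which is (c) at interior points.

For the endpoints, (a), (b) and the minimum principle yield $U_k\ge U_1J(k)/J(1)$. By (a) and (b), $U_1$ is the Green function of the complement of $[0,1]$. Thus $2z-1=\cosh(U_1+i\vartheta)$ with $\vartheta$ real, and
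$$\frac{U_1(z)}{|\mathrm{Im}\,z|}=\frac{2U_1}{|\sin\vartheta|\sinh U_1}\to\infty\qquad\text{as } z\to0\text{ or }1.\qquad\square$$

The next lemma replaces a localized entire function by a polynomial with controlled coefficients.

**Lemma 2.2.** *Fix $0<\ell\le1$ and a continuous $\beta>0$ on $[0,1]$ with $\beta\rho_\ell<1$. There are $c>0$ and, for all large $m$, linear maps $T_m$ into the polynomials of degree less than $m$ with the following property. Let $N_1=\ell m$ and $x\in[0,1]$, and let $\varphi$ be entire with*
$$|\varphi(z)|\le\exp\{N_1\beta(x)|\mathrm{Im}\,z|-N_1\mathrm{Re}\,(z-x)^2\}. \tag{2.4}$$
*Then $p=T_m\varphi=\sum p_jt^j$ satisfies*
$$\|\varphi-p\|\le e^{-cN_1},\qquad \sum|p_j|\le e^{(J(\ell)-c)N_1}.$$

*Proof.* Write $U=U_\ell$. By Lemma 2.1(c) and compactness, there is $b>0$ such that $U(z)\ge(\beta(x)+b)|\mathrm{Im}\,z|$ whenever $x\in[0,1]$ and $|z-x|\le b$. Let $\Gamma$ be the boundary of $[-\eta,1+\eta]\times[-\eta,\eta]$. Take $\eta<b$ so small that $U<J(\ell)$ on $\Gamma$ and $\eta\|\beta\|+2\eta^2<b^2$. Then $\Gamma$ avoids $E_\ell$.

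For $z\in\Gamma$ and $x\in[0,1]$, consider
$$\beta(x)|\mathrm{Im}\,z|-\mathrm{Re}\,(z-x)^2-U(z). \tag{2.5}$$
If $|z-x|\le b$, this is at most $-U(z)(b-\eta)/(\beta(x)+b)<0$. Otherwise it is at most $\eta\|\beta\|+2\eta^2-b^2<0$. By compactness, (2.5) is at most $-2c$ for some $c>0$.

The Riesz representation and Lemma 2.1(a) give $\ell U(z)=c_0+\int\ln|z-t|\,d\tau(t)$, with $\tau$ a probability measure on $E_\ell$. Choose points $z_{m,1},\dots,z_{m,m}\in E_\ell$ whose empirical measures converge weakly to $\tau$, and put
$$W(z)=e^{c_0m}\prod_{s=1}^m(z-z_{m,s})=\sum_{s=0}^m W_sz^s.$$
Then $N_1^{-1}\ln|W|\to U$ uniformly on $\Gamma$. Also $N_1^{-1}\ln|W|\le U+o(1)$ uniformly on every compact set, as one sees by truncating the logarithm from below and applying Dini's theorem. Lemma 2.1(b) and Cauchy's estimates now give
$$\|W\|\le e^{o(N_1)},\qquad \max_\Gamma|W|+\sum|W_s|\le e^{(J(\ell)+o(1))N_1},$$
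while (2.5) gives $\max_\Gamma|\varphi/W|\le e^{(-2c+o(1))N_1}$.

Define
$$p(t)=\frac1{2\pi i}\oint_\Gamma\frac{\varphi(z)}{W(z)}\,\frac{W(z)-W(t)}{z-t}\,dz.$$
For $t\in[0,1]$, Cauchy's formula shows that
$$\varphi(t)-p(t)=\frac{W(t)}{2\pi i}\oint_\Gamma\frac{\varphi(z)\,dz}{W(z)(z-t)},$$
and the first bound follows. The coefficient of $t^j$ in $(W(z)-W(t))/(z-t)$ is
$$\sum_{s>j}W_sz^{s-j-1}=z^{-j-1}\Big(W(z)-\sum_{s\le j}W_sz^s\Big).$$
Using the left side for $|z|\le1$ and the right side for $|z|>1$, we bound it by $|W(z)|+\sum|W_s|$. This gives the second bound. $\square$

Let $\mathcal B$ be the space of real functions on $\mathbb R$ with Fourier transform in $C_c^\infty(-1,1)$. Its members decrease rapidly and extend to entire functions that are $O(e^{|\mathrm{Im}\,z|})$. We need a smooth version of the classical kernels of Krein and Sz.-Nagy (see Akhiezer [2]).

**Lemma 2.3.** *For each $\delta>0$ there is $Z\in\mathcal B$ such that*
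$$\Big|\int_{\mathbb R}Z(u)g(u)\,du-g^{(\nu)}(0)\Big|\le(K_q+\delta)\operatorname*{ess\,sup}_{\mathbb R}|g^{(r)}|$$
*whenever $g^{(r-1)}$ is Lipschitz on $\mathbb R$.*

*Proof.* Take $H_0\in\mathcal B$ with Fourier transform equal to $1$ near $0$, and let $\delta_0$ be the unit mass at $0$. Since $\delta_0-H_0$ annihilates polynomials, it has a bounded, rapidly decreasing $q$-fold primitive $D$.

By duality, the $L_1$-distance from $D$ to $\mathcal B$ is the supremum of $(D*v)(0)$ over all $|v|\le1$ such that $H*v=0$ for every $H\in\mathcal B$. For such $v$, the Fourier transform of $D*v$ vanishes on $(-1,1)$, and $(D*v)^{(q)}=v$. By the Bohr–Favard inequality the distance is at most $K_q$.

Choose $H_1\in\mathcal B$ with $\int|D-H_1|\le K_q+\delta$, and let $H=H_0+H_1^{(q)}$. Then $g^{(\nu)}-H^{(\nu)}*g=(D-H_1)*g^{(r)}$, so $Z(u)=H^{(\nu)}(-u)$ works. $\square$

**The construction.** Fix $0<\delta<1/2$, a kernel $Z$ from Lemma 2.3, and the nonnegative function $w(u)=H_0(u/2)^2\in\mathcal B$. Put
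$$\ell=\min\{1,\delta([k/\delta]+1)\},\qquad m=[B/(\ell J(\ell))],\qquad N_1=\ell m.$$
For fixed $\delta$, the number $\ell$ takes finitely many positive values, and $k\le\ell\le k+\delta$. By (2.2),
$$m\le n,\qquad \varepsilon e^{N_1J(\ell)}\le1,\qquad NJ(k)/J(\ell)-1\le N_1\le N. \tag{2.6}$$

For $x\in[0,1]$ and $\lambda\ge N_1\ge2$, let $I_x=[-\lambda x,\lambda(1-x)]$ and
$$Z_x(u)=\big(Z(u)+P_x(u)w(u)\big)e^{-N_1u^2/\lambda^2}.$$
Here $P_x$ is the polynomial of degree less than $r$ determined by
$$\int_{I_x}Z_x(u)u^j\,du=\nu!\,\mathbf 1\{j=\nu\},\qquad0\le j<r. \tag{2.7}$$
The matrix of this linear system is a Gram matrix. It is uniformly positive definite, because $I_x$ contains $[0,1]$ or $[-1,0]$ and $N_1/\lambda^2\le1$. Hence the coefficients of $P_x$ are bounded, and
$$\int|Z_x(u)|\,|u|^r\,du\le C_0, \tag{2.8}$$
with $C_0$ independent of $x$, $\lambda$, $N_1$. Choose $0<\delta_1\le\delta$ with $C_0(2\delta_1)^q\le\delta$, and from now on take
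$$\lambda=\frac{N_1}{\rho_\ell(x)+\delta_1}\ge N_1,\qquad \varphi_x(t)=\lambda^{\nu+1}Z_x(\lambda(t-x)).$$
Up to a factor $O(N_1^{\nu+1})$, uniform in $x$, the function $\varphi_x$ satisfies (2.4) with $\beta=1/(\rho_\ell+\delta_1)$. Let $p_{x,j}$ be the real parts of the coefficients of $T_m\varphi_x$. The approximant of $F^{(\nu)}$ is
$$\hat F_\nu(x)=\sum_{j=0}^{m-1}p_{x,j}\,\frac{1-y_{j+1}}{j+1}. \tag{2.9}$$
It is continuous in $x$, affine in $y$, and does not involve $L$.

## 3. Asymptotic Properties of $\hat F_\nu$

**Theorem 3.1.** *Let $0\le\nu<r$ be integers. If $\delta=\delta(N)$ tends to zero slowly enough, then for all $F\in\mathbb F_r$, all data satisfying (2.1), and all $x\in[0,1]$,*
$$|\hat F_\nu(x)-F^{(\nu)}(x)|\le\frac{K_q\|F^{(r)}\|\,\rho_k(x)^q+(1+\|F^{(r)}\|)\,o(1)}{N^q},\qquad N\to\infty. \tag{3.1}$$
*The term $o(1)$ depends only on $r$, $\nu$ and $N$.*

*Proof.* First fix $\delta$, and write $L=\|F^{(r)}\|$. We have $\int_0^1t^jF(t)\,dt=(1-\mu_{j+1,F})/(j+1)$. Hence Lemma 2.2 and (2.6) give
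$$\Big|\hat F_\nu(x)-\int_0^1\varphi_xF\Big|\le\|\varphi_x-T_m\varphi_x\|+\varepsilon\sum_j|p_{x,j}|=O(N_1^{\nu+1}e^{-cN_1}). \tag{3.2}$$

Extend $F$ from $[0,1]$ to $\mathbb R$ by keeping $F^{(r-1)}$ continuous and setting $F^{(r)}=0$ outside $[0,1]$. By Taylor's formula,
$$F(x+u/\lambda)=\sum_{j<r}\frac{F^{(j)}(x)}{j!}\Big(\frac u\lambda\Big)^j+\lambda^{-r}G(u),$$
where $|G^{(r)}|\le L$, $|G(u)|\le L|u|^r$ and $G^{(\nu)}(0)=0$. By (2.7),
$$\int_0^1\varphi_xF-F^{(\nu)}(x)=\lambda^{-q}\int_{I_x}Z_xG. \tag{3.3}$$
If $\rho_\ell(x)\le\delta_1$, then (2.8) and the choice of $\delta_1$ bound the modulus of (3.3) by $\delta LN_1^{-q}$.

The remaining $x$ lie in a compact subset of $(0,1)$. Uniformly on that set, $I_x$ expands to $\mathbb R$ and $N_1/\lambda^2\to0$. Lemma 2.3 gives $\int_{\mathbb R}Z(u)u^j\,du=\nu!\,\mathbf 1\{j=\nu\}$ for $j<r$. So the coefficients of $P_x$ tend to zero uniformly, and
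$$\int_{\mathbb R}|Z_x\mathbf 1_{I_x}-Z|\,|u|^r\,du\to0.$$
Applying Lemma 2.3 to $G$, we bound the modulus of (3.3) by $(K_q+2\delta)L\lambda^{-q}$ for large $N$.

Only finitely many $\ell$ occur. Thus, for $N\ge N_0(\delta,r,\nu)$ and all $x$,
$$|\hat F_\nu(x)-F^{(\nu)}(x)|\le LN_1^{-q}\big[(K_q+2\delta)(\rho_\ell(x)+\delta)^q+\delta\big]+\delta N^{-q}.$$
Now let $\delta\to0$ slowly. The bound (3.1) follows from (2.6) and the uniform continuity of $J(k)$ and of $(k,x)\mapsto\rho_k(x)$. $\square$

To show that (3.1) cannot be improved, define
$$R_\nu=\inf_A\sup_{F,y}\|A(y)-F^{(\nu)}\|,\qquad R_\nu(x)=\inf_A\sup_{F,y}|A(y)(x)-F^{(\nu)}(x)|.$$
The suprema are over $F\in\mathbb F_r(L)$ and $y$ satisfying (2.1). The infima are over all maps from data to functions on $[0,1]$, and the error norm in $R_\nu$ is the supremum over every point. These maps may be nonlinear and may depend on $L$.

**Theorem 3.2.** *Fix integers $r\ge2$ and $0\le\nu<r$, and fix $L>0$. As $N\to\infty$, with $n$ and $\varepsilon$ otherwise arbitrary,*
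$$R_\nu\sim K_qL\Big(\frac{\|\rho_k\|}N\Big)^q,\qquad R_\nu(x)\sim K_qL\Big(\frac{\rho_k(x)}N\Big)^q\quad\text{for each fixed }x\in(0,1). \tag{3.4}$$

*Proof.* Theorem 3.1 gives the upper bounds. For the lower bounds we may pass to a subsequence on which $k\to k_0\in[0,1]$. It suffices to treat $R_\nu(x)$, since $R_\nu\ge R_\nu(x)$ and $x$ may be chosen to maximize $\rho_{k_0}$. Fix $x\in(0,1)$ and $\delta>0$, and put $\rho=\rho_{k_0}(x)$.

*Step 1: growth of polynomials.* In the unit disc slit along $[0,1)$, define
$$U_0(z)=\arg\frac{1+\sqrt z}{1-\sqrt z},\qquad \mathrm{Im}\sqrt z>0.$$
This bounded harmonic function has boundary values $0$ on $[0,1)$ and $J(0)$ on the unit circle minus $\{1\}$. Differentiation shows that Lemma 2.1(c) holds for $k=0$ and $0<x<1$.

For a real polynomial $p=\sum p_jt^j$ of degree at most $n$, put $\|p\|_*=\|p\|+\varepsilon\sum_{j\ge1}|p_j|$. We claim that, for some $N'\sim N$,
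$$\|p\|_*\le1\quad\Longrightarrow\quad|p(z)|\le e^{N'U_{k_0}(z)}\quad\text{for }|z|<1. \tag{3.5}$$
Indeed, $|p|\le1$ on $[0,1]$. If $k_0<1$, then eventually $k<1$, and $|p|\le1/\varepsilon=e^{NJ(k)}$ on the closed unit disc. Consider $\ln|p|-N'U_{k_0}$ with these choices:

- If $k_0=1$, take $N'=n$ and the domain $\mathbb C\setminus[0,1]$.
- If $0<k_0<1$, take $N'=\max\{nk_0,\,NJ(k)/J(k_0)\}$ and the domain $\mathbb C\setminus E_{k_0}$.
- If $k_0=0$, take $N'=NJ(k)/J(0)$ and the slit disc.

In each case the function is subharmonic and bounded above. It is nonpositive on the boundary, except possibly at one point ($\infty$ or $1$). The extended maximum principle gives (3.5).

*Step 2: an almost invisible oscillation.* Let $e_r$ be the Euler spline, that is, the $2\pi$-periodic function of mean zero with $e_r^{(r)}(u)=\operatorname{sign}\sin u$. Its Fourier series is $\sum_{j\text{ odd}}c_je^{iju}$ with $|c_j|=\frac2\pi|j|^{-r-1}$. The series shows that $e_r^{(\nu)}(u_0)=K_q$ at a suitable multiple $u_0$ of $\pi/2$. Set
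$$\lambda=(1+3\delta)N/\rho,\qquad h_0(t)=\lambda^{-r}e_r(\lambda(t-x)+u_0)\,e^{-N(t-x)^2}.$$
By Leibniz's rule, uniformly on $\mathbb R$ (almost everywhere for $j=r$),
$$h_0^{(j)}(t)=\lambda^{j-r}\big[e_r^{(j)}(\lambda(t-x)+u_0)e^{-N(t-x)^2}+O(N^{-1/2})\big],\quad 0\le j\le r. \tag{3.6}$$

Choose $b>0$ so that the closed square with center $x$ and half-side $b$ lies in $\{|z|<1,\ \mathrm{Re}\,z>0\}$, and so that $U_{k_0}(z)\le(1+\delta)|\mathrm{Im}\,z|/\rho$ on it. Let $\|p\|_*\le1$. For large $N$, (3.5) gives $|p(z)|\le\exp\{(1+2\delta)N|\mathrm{Im}\,z|/\rho\}$ on this square.

Put $\eta=\min\{b/2,\delta/(2\rho)\}$ and insert the Fourier series in $\int_0^1ph_0'$. In the $j$th term, replace $[x-b,x+b]$ by the other three sides of the rectangle of height $\eta$, above the axis if $j>0$ and below it if $j<0$. The quantity
$$\big|p(z)\,e^{ij\lambda(z-x)}e^{-N(z-x)^2}\big|$$
is at most $e^{-N\delta\eta/\rho+N\eta^2}$ on the horizontal side. On the vertical sides and on the rest of $[0,1]$ it is at most $e^{-N(b^2-\eta^2)}$. Both bounds are at most $e^{-N\eta^2}$. The remaining factor $\lambda^{-r}c_je^{iju_0}(ij\lambda-2N(z-x))$ is $O(j^{-2})$, because $r\ge2$. Summing over $j$, we obtain for every real $p$ of degree at most $n$
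$$\Big|\int_0^1ph_0'\Big|\le\theta\|p\|_*,\qquad\theta=Ce^{-N\eta^2}. \tag{3.7}$$
Enlarging $C$, we also have $|h_0|\le\theta$ outside $(0,1)$.

*Step 3: correction of the moments.* Identify $p$ with $(p,(p_j)_{j\ge1})\in C[0,1]\times\ell^1$. Extend the functional in (3.7) to this space by the Hahn–Banach theorem, keeping the seminorm bound. We obtain a signed measure $\sigma_1$ on $[0,1]$ of total variation at most $\theta$, and numbers $|b_j|\le\theta\varepsilon$, with
$$\int_0^1ph_0'=\int p\,d\sigma_1+\sum_{j\ge1}p_jb_j.$$
So the measure $d\sigma=h_0'\,dt-d\sigma_1$ on $[0,1]$ has total mass zero, and $|\int t^jd\sigma|\le\theta\varepsilon$ for $1\le j\le n$. Its distribution function $h_1(t)=\sigma((-\infty,t])$ satisfies $|h_1-h_0|\le2\theta$ on $\mathbb R$.

*Step 4: smoothing.* Let $\gamma=N^{-2}$, fix a probability density $\psi\in C_c^\infty(0,1/2)$, and put
$$h(t)=\int h_1\Big(\frac{t-\gamma s}{1-\gamma}\Big)\psi(s)\,ds.$$
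This function is smooth and vanishes outside $(0,1)$. It is the distribution function of the image of $d\sigma(t)\,\psi(s)ds$ under $(t,s)\mapsto(1-\gamma)t+\gamma s$. The binomial formula therefore gives
$$\Big|\int t^j\,dh(t)\Big|\le\theta\varepsilon(1-\gamma/2)^j,\qquad1\le j\le n. \tag{3.8}$$

The difference $h_1-h_0$ contributes $O(\theta\gamma^{-j})$ to $h^{(j)}$, which is exponentially small for $j\le r$. In the contribution of $h_0$, the argument moves by $O(\gamma)=o(1/\lambda)$. Hence (3.6) yields
$$\|h^{(r)}\|\le1+o(1),\qquad\|h'\|=o(1),\qquad h^{(\nu)}(x)=(K_q+o(1))\lambda^{-q}.$$

For large $N$, both functions $F_\pm(t)=t\pm Lh(t)/(1+\delta)$ thus belong to $\mathbb F_r(L)$. By (3.8), the data $y_j=1/(j+1)$ satisfy (2.1) for both. Consequently
$$R_\nu(x)\ge\tfrac12|F_+^{(\nu)}(x)-F_-^{(\nu)}(x)|=\frac{(K_q+o(1))L\rho^q}{(1+\delta)(1+3\delta)^qN^q}.$$
Letting $\delta\to0$ completes the proof. $\square$

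For $r=2$, the condition used in [8], the two extreme regimes are described exactly as follows.

**Corollary 3.1.** *Let $r=2$, fix $L>0$, and let $N\to\infty$.*

(i) *For finite $n$, $R_0\sim\dfrac{\pi^2L}{32n^2}$ if and only if $\liminf n^{-1}\ln(1/\varepsilon)\ge\ln(3+2\sqrt2)$.*

(ii) *For $\varepsilon>0$, $R_0\sim\dfrac{\pi^4L}{216\ln^2(1/\varepsilon)}$ if and only if $n/\ln(1/\varepsilon)\to\infty$.*

*Proof.* By (3.4), $n^2R_0\sim K_2L(\|\rho_k\|/k)^2$. By (2.3), $\|\rho_k\|/k$ decreases strictly to $1/2$ as $k$ increases to $1$. So the relation in (i) holds exactly when $k\to1$, which is the stated condition.

Likewise, $\ln^2(1/\varepsilon)R_0\sim K_2L\big(\|\rho_k\|J(k)\ln(1/\varepsilon)/B\big)^2$. Here $\ln(1/\varepsilon)\ge B$, with equality if $k<1$. The product $\|\rho_k\|J(k)$ increases strictly from $\pi/\sqrt{27}$. So the relation in (ii) holds exactly when $k\to0$, that is, when $n/\ln(1/\varepsilon)\to\infty$. $\square$

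**Remark 3.1.** The rate in [8] cannot be improved for $F_\alpha$ itself. That function takes at most $[\alpha]+1$ values on $[0,1]$, so its error is at least $1/(2\alpha+2)$ for every continuous $F$.

**Remark 3.2.** Theorem 3.2 also holds for relative errors $|y_j-\mu_{j,F}|\le\varepsilon\mu_{j,F}$. The upper bound persists because $\mu_{j,F}\le1$. For the lower bound, combine (3.8) with $\mu_{j,F_\pm}\ge1/(2j+2)$, $(j+1)(1-\gamma/2)^j\le2/\gamma$ and $\theta/\gamma\to0$.

## 4. Applications and Examples

*Gaussian errors.* Suppose that we observe $Y_j=\mu_{j,F}+\varepsilon\xi_j$, $1\le j\le n$, with $0<\varepsilon<1$ and independent standard normal $\xi_j$. This is the analogue on $[0,1]$ of the model in [12].

**Theorem 4.1.** *In this model, under the assumptions of Theorem 3.2, the relations (3.4) hold for the minimax expected errors over $\mathbb F_r(L)$.*

*Proof.* In (3.2) the noise term is multiplied by $\max_{j\le m}|\xi_j|$, whose expectation is at most $m$. For fixed $\delta$ the term stays exponentially small, so the upper bounds follow as before.

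By (3.8), the Kullback–Leibler divergence between the laws of the data under $F_+$ and $F_-$ is $O(\theta^2/\gamma)$. Their total variation distance $d_N$ therefore tends to zero. For any estimator $A$ of $F^{(\nu)}(x)$,
$$E_+|A-F_+^{(\nu)}(x)|+E_-|A-F_-^{(\nu)}(x)|\ge(1-d_N)\,|F_+^{(\nu)}(x)-F_-^{(\nu)}(x)|.$$
This gives the lower bounds. $\square$

*A proper cdf and its quantile function.* Let $\tilde F(1)=1$ and
$$\tilde F(x)=\max_{0\le t\le x}\min\{1,\max\{0,\hat F_0(t)\}\},\qquad0\le x<1.$$
This is a cdf. Denote by $\tilde Q$ and $Q$ the quantile functions of $\tilde F$ and $F$.

**Corollary 4.1.** *Fix $r\ge2$ and $L>0$. Under (2.1), the worst-case uniform error of $\tilde F$ over $\mathbb F_r(L)$ is asymptotic to $R_0$ as $N\to\infty$. If $F\in\mathbb F_r(L)$ also satisfies $f\ge f_0>0$, then*
$$\sup_{0<t<1}|\tilde Q(t)-Q(t)|\le(1+o(1))\frac{K_rL}{f_0}\Big(\frac{\|\rho_k\|}N\Big)^r.$$

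*Proof.* Put $e=\|\hat F_0-F\|$. Since $F$ is nondecreasing with values in $[0,1]$, we have $|\tilde F-F|\le e$ everywhere. If $f\ge f_0$ and $x\in[0,1]$, then $\tilde F(x)\ge t$ for $x\ge Q(t)+e/f_0$, and $\tilde F(x)<t$ for $x<Q(t)-e/f_0$. Thus $|\tilde Q(t)-Q(t)|\le e/f_0$. Now apply Theorems 3.1 and 3.2. $\square$

*Binomial mixtures.* Let $Y$ be binomial with $n$ trials and a random success probability with cdf $F$. Knowing the law of $Y$ is equivalent to knowing the first $n$ moments of $F$. Over the class $\|f'\|\le L$, this law therefore determines $F$ with optimal uniform error asymptotic to $\pi^2L/(32n^2)$. For the density $f$, the optimal uniform error is asymptotic to $\pi L/(4n)$.

**Example 4.1.** Let $\|f'\|\le L$, and suppose that every moment is known to within $\varepsilon\to0$. Keep only the first $n=[\ln(1/\varepsilon)/\ln(3+2\sqrt2)]$, the point at which the amplified noise $\varepsilon(3+2\sqrt2)^n$ in the Legendre bound reaches order one. By Corollary 3.1(i), the best error available from these moments is about $0.958\,L/\ln^2(1/\varepsilon)$. By part (ii), using the later moments lowers it to about $0.451\,L/\ln^2(1/\varepsilon)$. The exact limiting ratio is $27\ln^2(3+2\sqrt2)/(4\pi^2)\approx2.125$.
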